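# The Limits of Budget-Free Index Procedures for Large-Scale Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking and selection (R&S) uses noisy observations to find the best of $k$ alternatives. Li, Fan and Hong showed that the greedy procedure keeps a positive probability of correct selection (PCS) as $k\to\infty$ on a budget $ck$ with $c$ large enough, but that this PCS stays away from one as $c$ grows. We ask what can be gained by replacing the sample mean with any other index that uses only an alternative's own observations and does not depend on the budget. Any final selection rule is allowed. We consider normal alternatives with a common variance $\sigma^2$ in the slippage configuration with gap $\gamma$, and evaluate the limiting PCS at the worst common shift of the means. First, the greedy procedure is admissible in this class for every $\gamma$ and $\sigma$: a procedure that beats it at one budget loses to it on an explicit interval of budgets. Second, no procedure in the class is consistent. A positive limiting PCS at budget $ck$ forces a limiting error of at least $e^{-2c\gamma^2/\sigma^2}$ at every budget $o(k\log k)$. Third, the limiting errors $\alpha,\alpha'<1$ at budgets $ck$ and $c'k$ satisfy

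$$\sqrt{\frac{\log(1/\alpha)}{c'}}+\sqrt{\frac{\log(1/\alpha')}{c}}\le\frac{\sqrt2\,\gamma}{\sigma}.$$

These pairwise inequalities characterize the exponential error rates that the class can attain as the budgets per alternative grow.

## 1. Introduction

In a ranking-and-selection (R&S) problem, one samples $k$ alternatives in order to find the one with the largest mean. The experimenter either fixes a target probability of correct selection (PCS), as in Bechhofer (1954), or fixes a sampling budget $B$, as in Chen et al. (2000). When $k$ is large, the first concern is *sample optimality*: a budget linear in $k$ should keep the PCS away from zero. Median elimination (Even-Dar et al. 2006) and knockout tournaments (Zhong and Hong 2022, Hong et al. 2022) achieve this through planned rounds of elimination.

Li et al. (2023) found that no plan is needed. The greedy procedure, which always samples the alternative with the largest sample mean, is sample optimal. Consider normal alternatives with variance $\sigma^2$, one of which exceeds all the others by $\gamma$. They proved that the limiting PCS at $B=ck$ is positive once $c$ exceeds an explicit constant $C(\gamma/\sigma)$, and that it never exceeds $1/C(\gamma/\sigma)$. In their opening example $\gamma/\sigma=0.2$ and $C(0.2)\approx3.97$. The procedure thus starts to work at about four observations per alternative, and its PCS stalls near 25%.

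Their remedy, the explore-first greedy (EFG) procedure, starts with $n_0$ observations of each alternative. It is *consistent*, meaning that its limiting PCS can be brought arbitrarily close to one, provided that $n_0$ is chosen according to the budget. This gives up an attractive property. The greedy procedure scores each alternative from its own data, and it can be stopped or extended without retuning. We call any procedure with this property a budget-free index procedure, or simply an *index procedure*. Li et al. (2025) proved sample optimality for a broad family of indices formed by adding an exploration bonus to the sample mean. It is therefore natural to look for an index that improves on the sample mean at every budget, or at least for one that is consistent.

We show that neither exists. The reason is that a single index has to serve many problems. In each problem the budget determines a boundary below which an alternative is abandoned, and any two such boundaries are ordered. Of any two problems, one must therefore keep its best alternative above the boundary that belongs to the other. This observation gives the following results. They concern the limit $k\to\infty$ in the normal configuration above, at the worst common shift of the means.

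- **The greedy procedure cannot be uniformly improved** (Theorem 2). An index procedure with a higher PCS at one budget has a lower PCS on an explicit interval of budgets. This holds even if the competitor knows $\gamma$ and $\sigma$, neither of which the greedy procedure uses.
- **Its inconsistency is shared by the whole class** (Theorem 3). If an index procedure has a positive PCS at budget $ck$, then its PCS is at most $\min\{c/C(\gamma/\sigma)^2,\ 1-e^{-2c\gamma^2/\sigma^2}\}$ at every budget $o(k\log k)$. In particular, the two constants of Li et al. (2023) are jointly optimal. We also find the highest possible ceiling for every starting budget $c\ge C(\gamma/\sigma)$.
- **The attainable error rates have an exact description** (Theorem 4 and Corollary 3). For example, over large budgets that span a ratio $R$, the best index guarantees exactly the fraction $4R/(1+R)^2$ of the error exponent available when the budget is known.

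These statements have limits. Admissibility does not make the greedy procedure a good choice for a given budget, because the interval on which a competitor loses may be short. The restrictions on the index also matter. Section 5.3 shows that the obstruction disappears if the procedure knows the budget or may consult a common clock. We report no simulations.

Three lines of earlier work are related. First, Gittins-index policies can settle on the wrong arm forever (Rothschild 1974, Brezzi and Lai 2000). Closer to our class, Gore and Kalyanakrishnan (2026) study the limitations of "asynchronous local index" bandit algorithms by comparing a run with its restriction to a subset of the arms. We instead compare two large problems with different means and budgets. Second, when both the good and the bad distribution are known, sampling greedily by posterior probability is optimal for sequential search (Chandrasekaran and Karp 2014, Katehakis et al. 2026). Our obstruction arises because the common level of the means is unknown, and an uncertainty interval of length $\gamma$ is enough. Third, Hassidim et al. (2020) obtain a sharp leading constant for elimination procedures that are tuned to a given accuracy and confidence. To our knowledge, the trade-offs between budgets proved here are new.

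Section 2 defines the class, and Section 3 develops the comparison of two boundaries. Section 4 applies it to the greedy procedure and to consistency, and Section 5 treats error rates. Section 6 concludes. The longer proofs are in the e-companion.

## 2. Problem Statement

In the *slippage problem* $(F,G)$, the best alternative has distribution $G$ and the other $k-1$ have distribution $F$. All observations are independent, and we always require the Kullback–Leibler divergence $\mathrm{KL}(G\|F)$ to be finite. Let $\mathrm{PCS}_k(F,G;B)$ be the PCS after $\lfloor B\rfloor$ observations, averaged over the $k$ positions of the best. An upper bound on this average also applies to the worst position.

Our main case is $F=\mathcal N(m,\sigma^2)$ and $G=\mathcal N(m+\gamma,\sigma^2)$ with $\gamma>0$ fixed, for which we write $\mathrm{PCS}_k(m;B)$. We choose units so that $\sigma=1$. For general $\sigma$, replace $\gamma$ by $\gamma/\sigma$.

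### 2.1. Sample Optimality and Consistency

Following Li et al. (2023), a procedure is sample optimal on a configuration if $\liminf_k\mathrm{PCS}>0$ at $B=ck$ for some $c$. It is consistent if this limit can be made arbitrarily close to one by the choice of $c$. We summarize a procedure by its *PCS curve*

$$p(c)=\inf_{m\in[0,\gamma]}\ \liminf_{k\to\infty}\mathrm{PCS}_k(m;ck),\qquad c>0.$$

Restricting $m$ to $[0,\gamma]$ only strengthens our impossibility results. The procedures that we construct perform equally well for all real $m$.

### 2.2. Index Procedures

**Definition 1.** An *index procedure* assigns to alternative $i$, after $n\ge0$ observations of it, an index $I_i(n)\in[-\infty,\infty]$. This index is a measurable function of those $n$ observations and of an independent random seed private to $i$. The function may depend on $i$, $k$, $\gamma$ and $\sigma$, but not on $B$ or $m$. At each step the procedure samples the alternative with the largest current index, breaking ties by the smallest label. The final selection may be any randomized function of $B$ and of everything observed.

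Write $\bar X_i(n)$ for the sample mean. The greedy procedure has $I_i(0)=\infty$ and $I_i(n)=\bar X_i(n)$ for $n\ge1$. The EFG procedure with a fixed $n_0$ instead sets $I_i(n)=\infty$ for all $n<n_0$. The class also contains every index $\bar X_i(n)+f(n)$ whose bonus $f$ does not depend on $B$, as well as robust estimators and Gittins indices with a fixed prior and discount factor.

Let $\bar Z(n)$ be the average of the first $n$ terms of an independent standard normal sequence, let $\Phi$ be the standard normal distribution function, and put

$$C(x)=\exp\Big(\sum_{n\ge1}n^{-1}\Phi(-x\sqrt n)\Big).$$

We use two published facts. For $x>0$ (Siegmund 1985, Corollaries 8.39 and 8.44; Li et al. 2023, Lemma 2),

$$\mathrm E\inf\{n\ge1:\bar Z(n)<x\}=C(x),\qquad \Pr\{\bar Z(n)\ge-x\text{ for all }n\ge1\}=1/C(x).\tag{2.1}$$

For $0<x<\gamma$, the PCS of the greedy procedure at budget $C(x)k$ tends to $1/C(\gamma-x)$ (Li et al. 2023, Theorem 2).

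## 3. The Two-Boundary Perspective

Li et al. (2023) analyze the greedy procedure through the times at which sample means cross a boundary. We apply their perspective to two problems at once. The bounds are stated in terms of a quantity that involves only one stream of independent, identically distributed observations:

$$\beta(c;F,G)=\sup\{\Pr\nolimits_G\{\tau=\infty\}:\ \mathrm E_F\,\tau\le c\}.$$

Here $\tau\ge0$ ranges over randomized stopping times, and the subscript gives the distribution of the stream. Randomization makes $\beta$ concave in $c$, hence continuous for $c>0$. Also $\beta(c;F,F)=0$. When $F=\mathcal N(m,1)$ and $G=\mathcal N(m+\Delta,1)$, we write $\beta(c;\Delta)$.

### 3.1. A Simplified Case

We begin informally. Suppose that an index procedure is sample optimal at budget $ck$ when the means are $(\gamma,0,\dots,0)$. Then some boundary for the index has two properties. An alternative with mean $0$ crosses it after about $c$ observations on average, and an alternative with mean $\gamma$ has a positive chance of never crossing it.

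Now run the procedure on the means $(2\gamma,\gamma,\dots,\gamma)$. A positive fraction of the inferior alternatives never cross that boundary, so they absorb any additional budget. If the best alternative crosses it, the best is lost. Its chance of never crossing is at most $\beta(c;2\gamma)$, which is less than one.

### 3.2. The General Case

Take two slippage problems $(F_1,G_1)$ and $(F_2,G_2)$, with budgets $c_1k$ and $c_2k$. The comparison rests on three arguments, which Section EC.1 makes rigorous.

**Argument 1.** For $j=1,2$, there is a boundary $\ell_j$ at which an $F_j$-alternative costs slightly more than $c_j$ observations. In problem $j$, the budget runs out before anything below $\ell_j$ is sampled.

**Argument 2.** No selection rule can find a best alternative that has received only $o(\log k)$ observations. A correct selection in problem $j$ therefore requires the best to stay above $\ell_j$ for a long time.

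**Argument 3.** One of the two boundaries is the higher, say $\ell_1$. A $G_1$-alternative that stays above $\ell_1$ also stays above $\ell_2$, which an $F_2$-alternative crosses at a cost of about $c_2$.

**Theorem 1.** *For any index procedure, any two slippage problems and any $c_1,c_2>0$,*

$$\limsup_{k\to\infty}\ \min\Big\{\mathrm{PCS}_k(F_1,G_1;c_1k)-\beta(c_2;F_2,G_1),\ \ \mathrm{PCS}_k(F_2,G_2;c_2k)-\beta(c_1;F_1,G_2)\Big\}\le0.$$

*If $F_2=G_1$, then $c_2$ may vary with $k$, provided that $c_2=o(\log k)$.*

**Corollary 1.** *Let $p$ be the PCS curve of an index procedure, let $c,c'>0$, and let $0<\Delta<2\gamma$. If $p(c)>\beta(c';\Delta)$, then $p(c')\le\beta(c;2\gamma-\Delta)$.*

*Proof.* Apply Theorem 1 to the normal problems with locations $m_1,m_2\in[0,\gamma]$, where $m_2-m_1=\gamma-\Delta$, and with $(c_1,c_2)=(c,c')$. ∎

## 4. Admissibility of the Greedy Procedure

### 4.1. Preliminaries on Boundary Crossing

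The first lemma evaluates $\beta$. It is a form of the classical optimality of the one-sided sequential probability ratio test (Chow et al. 1971, Lorden 1977). We prove the form we need in Section EC.2.1, by an argument in the spirit of Weber (1992).

**Lemma 1.** *Let $F\ne G$ be distributions with $G(dz)=e^{\theta(z-x)}F(dz)$ for some $\theta>0$ and real $x$. For $a\ge0$, let $T_a=\inf\{n\ge1:\bar X(n)+a/n<x\}$. Then $\mathrm E_FT_a<\infty$, the constant $K=\mathrm E_FT_0/\Pr_G\{T_0=\infty\}$ is finite, and*

$$\beta(c;F,G)\le\Pr\nolimits_G\{T_a=\infty\}+\frac{e^{-\theta a}}{K}\,(c-\mathrm E_FT_a)\quad\text{for all }c>0,$$

*with equality at $c=\mathrm E_FT_a$.*

For the normal case, define

$$C_a(x)=\mathrm E\inf\{n\ge1:\bar Z(n)+a/n<x\},\qquad Q_a(y)=\Pr\{\bar Z(n)+a/n\ge-y\text{ for all }n\ge1\}.$$

Apply Lemma 1 to $F=\mathcal N(0,1)$ and $G=\mathcal N(2y,1)$, with $x=y>0$ and $\theta=2y$. By (2.1), $K=C(y)^2$, so

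$$\beta(c;2y)\le Q_a(y)+\frac{e^{-2ya}}{C(y)^2}\big(c-C_a(y)\big),\quad\text{with equality at }c=C_a(y).\tag{4.1}$$

We also have two explicit bounds for $\Delta>0$:

$$\beta(c;\Delta)\le\min\Big\{\frac{c}{C(\Delta/2)^2},\ 1-e^{-c\Delta^2/2}\Big\}.\tag{4.2}$$

The first is (4.1) with $a=0$. For the second, take $F=\mathcal N(0,1)$, let $S_n$ denote the partial sums, and let $\mathrm E_F\tau\le c$. A change of measure, Jensen's inequality and Wald's identity give $\Pr_G\{\tau<\infty\}=\mathrm E_F\exp(\Delta S_\tau-\tau\Delta^2/2)\ge e^{-c\Delta^2/2}$.

The next lemma, proved in Section EC.2.2, records the regularity that we need.

**Lemma 2.** *The function $C_a(x)$ is continuous on $\{a\ge0,\ x>0\}$ and strictly decreasing in $x$, and it tends to infinity as $x\downarrow0$ or $a\to\infty$. The function $Q_a(y)$ is continuous and nondecreasing in $y\ge0$, and it vanishes exactly at $y=0$.*

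Our constructions select the alternative with the largest sample size. This rule and the argument below are taken from Li et al. (2025).

**Lemma 3.** *Suppose that all alternatives use the same index function and that the most sampled alternative is selected. Let $T=\inf\{n\ge0:I(n)<x\}$ for a real $x$. If $\mathrm E_FT<c$, then $\liminf_k\mathrm{PCS}_k(F,G;ck)\ge\Pr_G\{T=\infty\}$.*

*Proof.* Let $T^{(i)}$ be the crossing time of alternative $i$. If the best never crosses $x$, then each inferior alternative $i$ receives at most $T^{(i)}$ observations. Over the inferior alternatives, $k^{-1}\sum_iT^{(i)}\to\mathrm E_FT<c$ and $k^{-1}\max_iT^{(i)}\to0$ in probability. Outside an event of vanishing probability, the best therefore receives more observations than any other alternative. ∎

### 4.2. Admissibility

We treat the greedy procedure as the case $a=0$ of a family in which every sample sum receives a head start $a\ge0$.

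> **Procedure 1 (Head-Start Greedy Procedure).**
> 1. Take one observation from each alternative.
> 2. While budget remains, sample the alternative that maximizes $\bar X_i(n_i)+a/n_i$, where $n_i$ is its current sample size.
> 3. Select the alternative with the largest sample size.

For $c>C_a(\gamma)$, let $x_c\in(0,\gamma)$ solve $C_a(x_c)=c$. For $c\le C_a(\gamma)$, let $x_c=\gamma$. Define

$$g_a(c)=Q_a(\gamma-x_c).$$

**Theorem 2.** *Fix $a\ge0$. Procedure 1 has PCS curve $g_a$. Suppose that an index procedure has $p(c)>g_a(c)$ for some $c>0$. Then*

$$p\big(C_a(y)\big)<g_a\big(C_a(y)\big)$$

*for every $y\in(\gamma-x_c,\gamma)$ with $Q_a(y)<p(c)$, and these $y$ form a nonempty interval. Hence an index procedure with $p\ge g_a$ at all budgets has $p=g_a$.*

*Proof.* The interval is nonempty by Lemma 2, because $Q_a(\gamma-x_c)<p(c)$. Take $y$ in it and put $c'=C_a(y)$. By (4.1), $\beta(c';2y)=Q_a(y)<p(c)$, so Corollary 1 gives

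$$p(c')\le\beta\big(c;2(\gamma-y)\big).$$

Since $\gamma-y<x_c$, we have $c\le C_a(x_c)<C_a(\gamma-y)$. Applying (4.1) at $\gamma-y$ now yields

$$\beta\big(c;2(\gamma-y)\big)<Q_a(\gamma-y)=g_a(c').$$

It remains to identify the curve of Procedure 1. Let $c>C_a(\gamma)$ and $x\in(x_c,\gamma)$, so that $C_a(x)<c$. Lemma 3 with the boundary $m+x$ bounds the curve at $c$ below by $Q_a(\gamma-x)$. Letting $x\downarrow x_c$ gives the bound $g_a(c)$. For smaller $c$ we have $g_a(c)=0$. The curve is thus at least $g_a$ everywhere, and it equals $g_a$ by what we have just proved. ∎

When $a=0$, the interval takes a simple form.

**Corollary 2.** *The greedy procedure of Li et al. (2023), which selects the largest sample mean, has PCS curve $g_0$. If an index procedure has $p(c)>g_0(c)$, then $p(c')<g_0(c')$ for every $c'$ in the nonempty interval*

$$\max\Big\{C(\gamma),\frac1{p(c)}\Big\}<c'<\frac1{g_0(c)},$$

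*where $1/0=\infty$.*

*Proof.* Substitute $C_0=C$ and $Q_0=1/C$ in Theorem 2. The curve of the greedy procedure is at least $g_0$ by the result quoted in Section 2.2, so it equals $g_0$. ∎

Thus a gain over the greedy procedure at a budget where its PCS is $q>0$ is paid for at budgets just below $k/q$.

### 4.3. The Impossibility of Consistency

Define the *threshold* $c_*=\inf\{c:p(c)>0\}$ and the *ceiling* $p^*=\sup_cp(c)$. For the greedy procedure they are $C(\gamma)$ and $1/C(\gamma)$.

**Theorem 3.** *Suppose that an index procedure satisfies $\liminf_k\mathrm{PCS}_k(0;ck)>0$. Then, for all budgets $B_k=o(k\log k)$,*

$$\limsup_{k\to\infty}\mathrm{PCS}_k(\gamma;B_k)\le\beta(c;2\gamma)\le\min\Big\{\frac c{C(\gamma)^2},\ 1-e^{-2c\gamma^2}\Big\}.$$

*In particular, no index procedure is consistent at both $m=0$ and $m=\gamma$, and $p^*\le\beta(c_*;2\gamma)$ whenever $c_*<\infty$. For every prescribed threshold $c_*\ge C(\gamma)$, Procedure 1 attains this last bound with a suitable $a$.*

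*Proof.* Apply Theorem 1 with locations $m_1=0$ and $m_2=\gamma$, and with $c_1=c$ and $c_2=B_k/k$. Here $F_2=G_1$, so the first term of the minimum is $\mathrm{PCS}_k(0;ck)$, which stays away from zero. This proves the first inequality, and (4.2) gives the second.

If $c_*<\infty$, then $0<p^*\le c_*/C(\gamma)^2$, so $c_*>0$. Continuity of $\beta$ then gives $p^*\le\beta(c_*;2\gamma)$.

For attainment, use Lemma 2 to choose $a$ with $C_a(\gamma)=c_*$. By Theorem 2, Procedure 1 has threshold $c_*$ and ceiling $Q_a(\gamma)$. This ceiling equals $\beta(c_*;2\gamma)$ by (4.1). ∎

Lowering the threshold of the greedy procedure by some factor therefore lowers the ceiling by at least the same factor. In the example with $\gamma/\sigma=0.2$, an index procedure whose ceiling reaches 95% has $p(c)=0$ for all $c\le37$.

The range $o(k\log k)$ cannot be enlarged to $O(k\log k)$. To see this, let $L=\lceil16\gamma^{-2}\log k\rceil$ and change the greedy index to $-\infty$ for $n\ge L$. Among the alternatives with at least $L$ observations, select the one with the largest $\bar X_i(L)$. With probability at least $1-2/k$, every $\bar X_i(L)$ is within less than $\gamma/2$ of its mean. The proof of Lemma 3 then shows that the procedure is sample optimal, and its PCS at $B=Lk$ tends to one.

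### 4.4. From Normal to General Distributions

The greedy procedure has a similar optimality property beyond normal alternatives with a common variance. Let $F$ and $G$ have positive densities on the same open interval. Suppose that, for some real $x$ and some $\theta,\theta'>0$,

$$F^+(dz)=e^{\theta(z-x)}F(dz)\quad\text{and}\quad G^-(dz)=e^{-\theta'(z-x)}G(dz)$$

are probability distributions. Pair the problem $(F_1,G_1)=(F,G)$ with $(F_2,G_2)=(G^-,F^+)$. With $T_0=\inf\{n\ge1:\bar X(n)<x\}$, put $c_j=\mathrm E_{F_j}T_0$ and $q_j=\Pr_{G_j}\{T_0=\infty\}$.

**Proposition 1.** *Suppose also that $\mathrm{KL}(G_j\|F_j)<\infty$ for $j=1,2$. Then Procedure 1 with $a=0$ satisfies $\liminf_k\mathrm{PCS}_k(F_j,G_j;c_jk)\ge q_j$ for $j=1,2$. No index procedure satisfies both inequalities strictly.*

The proof is in Section EC.2.3. As an example, take $F=\mathcal N(0,\sigma^2)$, $G=\mathcal N(\gamma,\sigma_1^2)$ and $0<x<\gamma$. The paired problem has the same gap, with the two variances exchanged. Here $c_1=C(x/\sigma)$ and $q_1=1/C((\gamma-x)/\sigma_1)$. For $\sigma_1\le\sigma$, this is the unequal-variance guarantee in Theorem 1 of Li et al. (2023).

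## 5. The Attainable Error Rates

We now ask which combinations of error probabilities a single index can deliver over a set of budgets.

### 5.1. A Pairwise Condition

It is convenient to write an error probability as $e^{-h^2/2}$. The governing condition is

$$\frac{h(c)}{\sqrt{c'}}+\frac{h(c')}{\sqrt c}\le2\gamma.\tag{5.1}$$

Notice that the accuracy at each budget is divided by the square root of the *other* budget.

**Theorem 4.** *(i) For any index procedure, let $h(c)=\sqrt{-2\log(1-p(c))}$. Then (5.1) holds whenever $p(c)>0$ and $p(c')>0$.*

*(ii) Conversely, let $\mathcal C\subset(0,\infty)$ be nonempty, and let $h:\mathcal C\to(0,\infty)$ satisfy (5.1) for all $c,c'\in\mathcal C$. Fix $\epsilon\in(0,1/2)$ and put $D=2/(\epsilon\gamma)^2$. There is one index procedure, with index $\bar X_i(n)+f(n)$, such that*

$$1-p(b)\le D\exp\big\{-(1-2\epsilon)^2h(c)^2/2\big\}\quad\text{for all }c\in\mathcal C\text{ and all }b\ge c+1+D.$$

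The proof is in Section EC.3.1. The difficulty in part (ii) is to assign a boundary to each budget so that all the boundaries fit one bonus function. This requires an inequality for every finite cycle of budgets, and a rearrangement argument reduces the cycles to pairs.

### 5.2. The Price of an Unknown Budget

The two parts of Theorem 4 meet when the budgets are large. Let $\mathcal T\subset(0,\infty)$ be nonempty. Call a rate curve $r:\mathcal T\to(0,\infty)$ *attainable* if there are index procedures, one for each scale $s$, whose PCS curves $p_s$ satisfy

$$\liminf_{s\to\infty}\ -\frac1s\log\big(1-p_s(st)\big)\ge r(t)\quad\text{for every }t\in\mathcal T.$$

The procedure thus knows the scale $s$ of the budget but not the multiplier $t$.

**Corollary 3.** *A rate curve is attainable if and only if*

$$\sqrt{r(t)/t'}+\sqrt{r(t')/t}\le\sqrt2\,\gamma\quad\text{for all }t,t'\in\mathcal T.\tag{5.2}$$

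*In particular:*

*(a) On $\mathcal T=[1,R]$, the curve $r(t)=\eta\,t\gamma^2/2$ with $\eta>0$ is attainable if and only if $\eta\le4R/(1+R)^2$.*

*(b) On $\mathcal T=[1,\infty)$, the attainable curves with $r(1)=\gamma^2/2$ have a pointwise largest member, namely $r(t)=(2-t^{-1/2})^2\gamma^2/2$.*

The proof is in Section EC.3.2. For a single known budget, (5.2) gives the best rate $t\gamma^2/2$. It also shows that no index attains this rate at two different values of $t$.

Part (b) measures how far the EFG procedure with a fixed $n_0$ can be improved. By Theorem 3 of Li et al. (2023), its limiting error is at least $\Phi(-\gamma\sqrt{n_0})$ at every linear budget above the threshold stated there. If $n_0\le s$, its rate is therefore at most $\gamma^2/2$, however large $t$ is. A better index keeps the optimal rate at $t=1$ and approaches four times that rate as $t$ grows. No index procedure that is optimal at $t=1$ goes further.

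### 5.3. Restoring Consistency with a Clock

The loss in Corollary 3 is not caused by the unknown budget alone. Consider the following procedure, which uses none of $B$, $\gamma$ and $\sigma$. It passes repeatedly through all the alternatives, taking one observation from each. After pass $j^2$, for $j=1,2,\dots$, it runs a greedy phase of $k$ observations, starting from the current sample means. It records the alternative sampled most in that phase and then discards those $k$ observations. When stopped, it reports the latest record.

**Proposition 2.** *This procedure satisfies $\liminf_{c\to\infty}-c^{-1}\log(1-p(c))\ge\gamma^2/2$.*

*Proof.* At budget $ck$, the latest record comes from an EFG run with $n_0=j^2$ and budget $(n_0+1)k$, where $j$ is the largest integer with $j^2+j\le c$. Hence $n_0/c\to1$. Fix $x\in(0,\gamma)$. An inferior alternative crosses $m+x$ in expected time at most $n_0+\sum_{n\ge n_0}e^{-nx^2/2}$, which is less than $n_0+1$ for large $c$. Lemma 3 gives $1-p(c)\le\sum_{n\ge n_0}e^{-n(\gamma-x)^2/2}$. Let $c\to\infty$ and then $x\downarrow0$. ∎

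This procedure escapes Definition 1 because the passage of time returns abandoned alternatives to consideration.

## 6. Concluding Remarks

The greedy procedure is sample optimal without tuning, and its PCS has a ceiling. For normal slippage problems with an unknown common level, we have shown that these two facts are linked. Every budget-free index procedure that is sample optimal has a ceiling, and the greedy procedure has the highest ceiling compatible with its threshold. To obtain consistency, one must let the index depend on the budget or on information from outside the alternative.

Two questions remain open. We have characterized the attainable curves on the exponential scale and found a one-parameter family of exactly admissible ones, but we have not described all admissible PCS curves. It would also be useful to know how often the indices must be retuned to keep a given efficiency over a wide range of budgets.

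---

# E-Companion

## EC.1. Technical Supplements for Section 3

### EC.1.1. Boundaries for a General Index

An index may have atoms, so a boundary must also resolve ties. A *boundary* is a pair $\ell=(w,j)$ with $w\in[-\infty,\infty]$ and $j\in\{0,\dots,k\}$. An index value $I$ of alternative $i$ is *above* $\ell$ if $I>w$, or if $I=w$ and $i\le j$. Let

$$\tau_i(\ell)=\inf\{n\ge0:I_i(n)\text{ is not above }\ell\}.$$

Two facts follow from the definition. First, if some alternative is currently above $\ell$, then so is the one sampled next. Second, any two boundaries are comparable: either $\tau_i(\ell)\le\tau_i(\ell')$ for all $i$ and all sample paths, or the reverse inequality holds for all of them.

Let $N=N_k$ be integers with $N\to\infty$ and $N=o(\log k)$. Define

$$u(\ell,F)=\frac1k\sum_{i=1}^k\mathrm E_F[\tau_i(\ell)\wedge N],\qquad v(\ell,G)=\frac1k\sum_{i=1}^k\Pr\nolimits_G\{\tau_i(\ell)\ge N\}.$$

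**Lemma EC.1.** *For every $F$ and every $b\in(0,N]$, some boundary satisfies $b\le u(\ell,F)\le b+N/k$.*

*Proof.* Let $W_i(n)=\min_{0\le t\le n}I_i(t)$. Then $\tau_i(\ell)\wedge N$ is the number of $n\in\{0,\dots,N-1\}$ for which $W_i(n)$ is above $\ell$. Put

$$H(w)=\frac1k\sum_{i=1}^k\sum_{n=0}^{N-1}\Pr\nolimits_F\{W_i(n)\ge w\}.$$

This function is nonincreasing and left-continuous, and $H(-\infty)=N$. Let $w^*=\sup\{w:H(w)\ge b\}$. Then $u((w^*,k),F)=H(w^*)\ge b$. Also $u((w^*,0),F)\le b$, because this quantity is the right limit of $H$ at $w^*$ if $w^*<\infty$ and is zero otherwise. Increasing $j$ by one raises $u((w^*,j),F)$ by at most $N/k$. Take the least $j$ at which it reaches $b$. ∎

**Lemma EC.2.** *Fix a slippage problem $(F,G)$ and $\epsilon>0$. If $u(\ell,F)\ge B/k+\epsilon$, then $\mathrm{PCS}_k(F,G;B)\le v(\ell,G)+o(1)$, uniformly in $\ell$, $B$ and the index procedure.*

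*Proof.* We may assume that $B$ is an integer. Let $n_i(t)$ be the sample size of alternative $i$ after $t$ steps, and write $\tau_i=\tau_i(\ell)$.

We first show that $\sum_i\tau_i\ge B$ implies $n_i(B)\le\tau_i$ for all $i$. Suppose that $n_i(t)\le\tau_i$ for all $i$ at some $t<B$. Since $\sum_in_i(t)=t<\sum_i\tau_i$, some alternative has not reached its crossing time and is therefore above $\ell$. The alternative $i$ sampled next is then also above $\ell$, so $n_i(t)<\tau_i$. The claim follows by induction.

Let $P_i$ be the law under which $i$ is the best. Under $P_i$, the sum $\sum_{j\ne i}(\tau_j\wedge N)$ has independent terms, mean at least $B+\epsilon k-N$, and variance at most $kN^2$. For large $k$, Chebyshev's inequality shows that it is less than $B$ with probability at most $kN^2/(\epsilon k-N)^2=o(1)$. Let $A_i$ be the event that $i$ is selected and $n_i(B)<N$. We obtain

$$P_i\{i\text{ is selected}\}\le\Pr\nolimits_G\{\tau_i\ge N\}+P_i(A_i)+o(1).\tag{EC.1}$$

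It remains to bound $\bar p=k^{-1}\sum_iP_i(A_i)$, which we do by Fano's method. Let $P_0$ be the law under which all alternatives have distribution $F$. The events $A_i$ are disjoint, so $\bar q=k^{-1}\sum_iP_0(A_i)\le1/k$. The event $A_i$ is determined by the randomization, the streams of the other alternatives, and the first $N$ observations of $i$. On these variables, the divergence of $P_i$ from $P_0$ is $N\,\mathrm{KL}(G\|F)$. Data processing and the joint convexity of the binary divergence $\mathrm{kl}$ give

$$N\,\mathrm{KL}(G\|F)\ge\mathrm{kl}(\bar p,\bar q)\ge\bar p\log k-\log2.$$

Since $N=o(\log k)$, we have $\bar p=o(1)$. Averaging (EC.1) over $i$ completes the proof. ∎

**Lemma EC.3.** *For every boundary, $v(\ell,F)\le u(\ell,F)/N$. If $F\ne G$, then there are numbers $\delta_N\to0$, depending only on $F$ and $G$, such that*

$$v(\ell,G)\le\beta\big(u(\ell,F)+\delta_N;F,G\big)+\delta_N.$$

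*Proof.* The first claim is Markov's inequality. For the second, draw a label $i$ uniformly at random and let $\tau=\tau_i(\ell)$. This is a randomized stopping time for a single stream, with $\mathrm E_F[\tau\wedge N]=u(\ell,F)$ and $\Pr_G\{\tau\ge N\}=v(\ell,G)$.

Choose a set $A$ with $G(A)-F(A)=2\eta>0$. Define $\tau'=\tau$ on $\{\tau<N\}$. Otherwise, let $\tau'$ be the first $n\ge N$ at which the fraction of the first $n$ observations lying in $A$ is less than $F(A)+\eta$. Put $\delta_N=\sum_{n\ge N}e^{-2n\eta^2}$. Hoeffding's inequality gives

$$\mathrm E_F\tau'=\sum_{n\ge0}\Pr\nolimits_F\{\tau'>n\}\le u(\ell,F)+\delta_N,\qquad \Pr\nolimits_G\{\tau'=\infty\}\ge v(\ell,G)-\delta_N.$$

The claim now follows from the definition of $\beta$. ∎

### EC.1.2. Proof of Theorem 1

Fix $\epsilon>0$. Choose $N=o(\log k)$ so that $(1+c_1+c_2)/N\to0$, which is possible also when $c_2=o(\log k)$. For large $k$, Lemma EC.1 provides boundaries $\ell_1,\ell_2$ with

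$$c_j+\epsilon\le u(\ell_j,F_j)\le c_j+\epsilon+N/k,\qquad j=1,2.$$

By Lemma EC.2, $\mathrm{PCS}_k(F_j,G_j;c_jk)\le v(\ell_j,G_j)+o(1)$ for $j=1,2$.

For each $k$, the two boundaries are comparable. Suppose first that $\tau_i(\ell_1)\le\tau_i(\ell_2)$ always. Then $v(\ell_1,G_1)\le v(\ell_2,G_1)$, and Lemma EC.3 gives

$$\mathrm{PCS}_k(F_1,G_1;c_1k)\le\beta(c_2+2\epsilon;F_2,G_1)+o(1).$$

If $F_2=G_1$, this uses $v(\ell_2,F_2)\le(c_2+2\epsilon)/N\to0$, which remains valid for varying $c_2$. If instead $\tau_i(\ell_2)\le\tau_i(\ell_1)$ always, the same reasoning gives

$$\mathrm{PCS}_k(F_2,G_2;c_2k)\le\beta(c_1+2\epsilon;F_1,G_2)+o(1).$$

One of these two bounds holds for every large $k$. Let $k\to\infty$, and then let $\epsilon\downarrow0$, using the continuity of $\beta$. ∎

## EC.2. Technical Supplements for Section 4

### EC.2.1. Proof of Lemma 1

Let $Y_n=\sum_{t=1}^n(X_t-x)$, with $Y_0=0$, and let $M_n=\min_{0\le t\le n}Y_t$. Then $T_a$ is the first $n$ with $Y_n<-a$, and the likelihood ratio of $n$ observations is $e^{\theta Y_n}$.

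Because $F\ne G$, Jensen's inequality is strict in $\rho=\mathrm E_Fe^{\theta Y_1/2}<1$. Hence $\Pr_F\{T_a>n\}\le e^{\theta a/2}\rho^n$, and $\mathrm E_FT_a<\infty$. Since $M_n\le\min\{0,Y_n\}\le Y_n/2$, we also have

$$1\le K':=\mathrm E_F\sum_{n\ge0}e^{\theta M_n}\le\frac1{1-\rho}.$$

Let $\mathrm E_F\tau\le c$. For $n\ge\tau$ we have $M_n\le\min_{\tau\le t\le n}Y_t$. The strong Markov property and a change of measure give

$$\mathrm E_F\sum_{n\ge\tau}e^{\theta M_n}\le K'\,\mathrm E_Fe^{\theta Y_\tau}=K'\Pr\nolimits_G\{\tau<\infty\}.$$

Equality holds for $\tau=T_a$, because then $Y_\tau=M_\tau$. Subtracting both sides from $K'$,

$$K'\Pr\nolimits_G\{\tau=\infty\}\le\mathrm E_F\sum_{n<\tau}e^{\theta M_n},\quad\text{with equality for }\tau=T_a.\tag{EC.2}$$

Since $M_n=0$ for $n<T_0$, the case $\tau=T_0$ shows that $K'=K$.

The term $e^{\theta M_n}-e^{-\theta a}$ is nonnegative for $n<T_a$ and negative for $n\ge T_a$. On every path, its sum over $n<\tau$ is therefore largest when $\tau=T_a$. Together with (EC.2), this gives

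$$K\Pr\nolimits_G\{\tau=\infty\}-e^{-\theta a}\mathrm E_F\tau\le K\Pr\nolimits_G\{T_a=\infty\}-e^{-\theta a}\mathrm E_FT_a.$$

The stated bound follows, and $\tau=T_a$ attains it at $c=\mathrm E_FT_a$. ∎

### EC.2.2. Proof of Lemma 2

Fix $a\ge0$ and $x>0$. Almost surely the crossing time is finite and $\bar Z(n)+a/n\ne x$ for all $n$. The crossing time is then constant in a neighborhood of $(a,x)$. Near $(a,x)$ it is bounded by the crossing time for $(a+1,x/2)$, which is integrable by Lemma 1. Dominated convergence gives the continuity of $C_a(x)$.

For $x<x'$, the crossing time for $x'$ is at most that for $x$. It is strictly smaller on the event $\{x\le\bar Z(1)+a<x'\}$, which has positive probability. This gives strict monotonicity. Moreover, $C_a(x)\ge C(x)\to\infty$ as $x\downarrow0$, and Wald's identity gives $C_a(x)\ge a/x$.

Now let $V=\inf_{n\ge1}\{\bar Z(n)+a/n\}$, so that $Q_a(y)=\Pr\{-V\le y\}$ is nondecreasing and right-continuous. Since $\bar Z(n)+a/n\to0$, a negative infimum is attained at a finite $n$. Each term has a continuous distribution, so $V$ has no negative atom. Hence $Q_a$ is continuous on $[0,\infty)$. A centered normal random walk is unbounded below, so $Q_a(0)=0$. Finally, $Q_a(y)\ge1/C(y)>0$ for $y>0$. ∎

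### EC.2.3. Proof of Proposition 1

The pairs $(F_1,G_2)=(F,F^+)$ and $(F_2,G_1)=(G^-,G)$ both satisfy the hypothesis of Lemma 1, with the same $x$. Thus $c_1$ and $c_2$ are finite, $\beta(c_1;F_1,G_2)=q_2$, and $\beta(c_2;F_2,G_1)=q_1$. Theorem 1 now shows that the two inequalities cannot both be strict.

For attainment, notice that $x$ lies in the common interval of support, since otherwise $F^+$ would not have total mass one. For $x'>x$, the event $\{x\le X_1<x'\}$ therefore has positive $F_j$-probability. As in Lemma 2, the expected crossing time of $x'$ under $F_j$ is strictly less than $c_j$. Lemma 3 gives

$$\liminf_{k\to\infty}\mathrm{PCS}_k(F_j,G_j;c_jk)\ge\Pr\nolimits_{G_j}\Big\{\inf_{n\ge1}\bar X(n)\ge x'\Big\}.$$

As $x'\downarrow x$, the right side tends to $\Pr_{G_j}\{\inf_n\bar X(n)>x\}$. The mean of $X_1-x$ under $G_j$ is a positive multiple of $\mathrm{KL}(G_j\|F_{3-j})$, so it is positive, possibly infinite. By the strong law, an infimum equal to $x$ would be attained at a finite $n$, which has probability zero. The limit is therefore $q_j$. ∎

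## EC.3. Technical Supplements for Section 5

### EC.3.1. Proof of Theorem 4

*Part (i).* Suppose that (5.1) fails. Both of its terms are positive, so there is $\Delta\in(0,2\gamma)$ with $\Delta<h(c)/\sqrt{c'}$ and $2\gamma-\Delta<h(c')/\sqrt c$. By (4.2),

$$p(c)>1-e^{-c'\Delta^2/2}\ge\beta(c';\Delta),\qquad p(c')>1-e^{-c(2\gamma-\Delta)^2/2}\ge\beta(c;2\gamma-\Delta).$$

This contradicts Corollary 1.

*Part (ii).* We proceed in four steps.

**Step 1: monotonicity.** Fixing $c'$ in (5.1) shows that $h$ is bounded. If $d\le c$ and $d'\le c'$ all belong to $\mathcal C$, then

$$\frac{h(d)}{\sqrt{c'}}+\frac{h(d')}{\sqrt c}\le\frac{h(d)}{\sqrt{d'}}+\frac{h(d')}{\sqrt d}\le2\gamma.$$

Replacing $h(c)$ by $\sup\{h(d):d\in\mathcal C,\ d\le c\}$ therefore preserves (5.1), and it strengthens the conclusion. We may thus assume that $h$ is nondecreasing.

**Step 2: from pairs to cycles.** Give a step from $d\in\mathcal C$ to $c\in\mathcal C$ the weight $h(d)/\sqrt c-\gamma$, which is at least $-\gamma$. Consider a cycle $c_1,\dots,c_q,c_{q+1}=c_1$, with repetitions allowed. Sort its entries as $c_{(1)}\le\dots\le c_{(q)}$. Both $h(c_{(j)})$ and $1/\sqrt{c_{(q+1-j)}}$ are nondecreasing in $j$. The rearrangement inequality and (5.1) give

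$$\sum_{j=1}^q\frac{h(c_j)}{\sqrt{c_{j+1}}}\le\sum_{j=1}^q\frac{h(c_{(j)})}{\sqrt{c_{(q+1-j)}}}=\frac12\sum_{j=1}^q\left[\frac{h(c_{(j)})}{\sqrt{c_{(q+1-j)}}}+\frac{h(c_{(q+1-j)})}{\sqrt{c_{(j)}}}\right]\le q\gamma.$$

Hence no cycle has positive total weight.

**Step 3: the bonus.** We use the chain construction of Rockafellar (1966). Let $\varphi(c)$ be the supremum of the weights of finite chains that end at $c$, including the chain with no steps. One further step closes any chain into a cycle, so $0\le\varphi(c)\le\gamma$. Appending a step to a chain shows that

$$\varphi(c)\ge\varphi(d)+h(d)/\sqrt c-\gamma\quad\text{for all }c,d\in\mathcal C.\tag{EC.3}$$

For $n\ge1$, define

$$f(n)=(1-2\epsilon)\sup_{d\in\mathcal C}\Big\{\varphi(d)+\frac{h(d)}{\sqrt n}-\gamma\Big\},$$

which is finite. The procedure uses $I_i(0)=\infty$ and $I_i(n)=\bar X_i(n)+f(n)$, and it selects the most sampled alternative.

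**Step 4: the guarantee.** The procedure is unaffected by a common shift of the means, so take $m=0$. Fix $c\in\mathcal C$, and let $T$ be the crossing time of the boundary $x=(1-2\epsilon)\varphi(c)+\epsilon\gamma$.

For $n\ge c$, (EC.3) gives $f(n)\le x-\epsilon\gamma$. Since $\sum_{n\ge1}e^{-n(\epsilon\gamma)^2/2}\le D$, an inferior alternative has

$$\mathrm E_FT\le\lceil c\rceil+\sum_{n\ge\lceil c\rceil}\Pr\{\bar Z(n)\ge\epsilon\gamma\}<c+1+D.$$

For every $n\ge1$, taking $d=c$ in the definition of $f$ gives

$$\gamma+f(n)-x\ge(1-2\epsilon)h(c)/\sqrt n+\epsilon\gamma.$$

The best alternative therefore has

$$\Pr\nolimits_G\{T<\infty\}\le\sum_{n\ge1}\exp\Big\{-\tfrac12\big((1-2\epsilon)h(c)+\epsilon\gamma\sqrt n\big)^2\Big\}\le D\,e^{-(1-2\epsilon)^2h(c)^2/2}.$$

Lemma 3 now applies at every budget $bk$ with $b\ge c+1+D$. ∎

### EC.3.2. Proof of Corollary 3

Suppose that $r$ is attainable, and let $t,t'\in\mathcal T$. Then $p_s(st)$ and $p_s(st')$ are positive for large $s$. Apply Theorem 4(i) with $c=st$ and $c'=st'$, and let $s\to\infty$. This gives (5.2).

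Conversely, assume (5.2). For $s>16$, put $\epsilon=s^{-1/4}$ and

$$\mathcal C=\{(1-\epsilon)st:t\in\mathcal T\},\qquad h\big((1-\epsilon)st\big)=\sqrt{2(1-\epsilon)s\,r(t)}.$$

Then (5.1) holds, and $D=2\sqrt s/\gamma^2$. For each fixed $t$ and all large $s$, we have $(1-\epsilon)st+1+D\le st$. Theorem 4(ii) gives

$$1-p_s(st)\le D\exp\{-(1-2\epsilon)^2(1-\epsilon)s\,r(t)\},$$

so $r$ is attainable.

In part (a), condition (5.2) reads $\sqrt\eta\,\big(\sqrt{t/t'}+\sqrt{t'/t}\big)\le2$. The left side is largest when $t/t'=R$, which gives $\eta\le4R/(1+R)^2$.

In part (b), taking $t'=1$ in (5.2) gives $r(t)\le(2-t^{-1/2})^2\gamma^2/2$. To see that this curve is attainable, put $w=t^{-1/2}$ and $w'=(t')^{-1/2}$, both in $(0,1]$. Condition (5.2) becomes $(2-w)w'+(2-w')w\le2$. It holds because the left side equals $2-2(1-w)(1-w')$. ∎
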